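# Dependable Exploitation of Unlabeled Data with Corrupted Covariates: $t$ Errors Cost $t^2$ Erasures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unlabeled data can sharpen inference on a high-dimensional regression parameter, provided that they follow the covariate distribution of the labeled data. We ask what remains of this gain when $t$ unknown columns of the unlabeled data, among $d$ suspect ones, may be arbitrarily wrong. We compare such errors with erasures, that is, columns known to be missing. First, without assuming independent covariates or a consistent regression fit, we construct an asymptotically normal estimator that is never less efficient than the debiased lasso. It loses no more than the worst $M$ erasures would cost, whenever $M\gg t^2\log(e+d/t^2)$, and this order cannot be improved. Second, for independent blocks of covariates and interactions of bounded order, we find the exact efficiency bound. It is the worst-case bound under $Ct^2$ erasures, in the limit $C\to\infty$. The estimator is built from a game in which two players pay to delete columns.

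**Key Words:** Semi-supervised learning, covariate shift, corrupted covariates, high-dimensional inference, influence of variables, efficiency bound.

## 1 Introduction

### 1.1 Motivation: columns that cannot all be trusted

A small labeled sample can be audited, but a large unlabeled extract from a health record system usually cannot. Among hundreds of covariates, a few may have been recoded, imputed or measured on another instrument, and the analyst may not know which.

Ying et al. (2026) call a semi-supervised estimator *dependable* if it is asymptotically normal and never less efficient than the supervised debiased lasso. They construct one under a common covariate distribution and leave differing distributions open. A single faulty column can invalidate such an estimator. Screening does not solve the problem, because a shift of order $n^{-1/2}$ distorts coverage and cannot be detected reliably. Discarding outlying rows does not solve it either, because every row may be affected.

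### 1.2 Our approach: errors and erasures in an assumption-lean framework

Let $(X_i,Y_i)$, $i\le n$, be i.i.d. from $P$. Let $X_{n+1},\dots,X_{n+N}\in\mathbb R^p$ be an independent sample from its marginal $P_X$. We write $Y=f(X)+\epsilon$, where $\epsilon$ is independent of $X$ with mean zero and variance $\sigma^2$. The target is
$$\tau=\tau(P)=v^{\rm T}\theta^*,\qquad \theta^*=\arg\min_\theta E(Y-X^{\rm T}\theta)^2 .$$

Let $G_1,\dots,G_d$ be disjoint groups of *suspect* columns, for example single columns. Any remaining columns are *trusted*. For $J\subseteq[d]$, let $x_{-J}$ be $x$ without the groups in $J$.

Under a **$t$-corruption**, there is a nonrandom set $T\subseteq[d]$ with $|T|\le t$, and for $i>n$ we observe $\tilde X_i$ with $\tilde X_{i,-T}=X_{i,-T}$. The other entries are arbitrary and may depend on all the data. The analyst knows $t\ge1$ but not $T$. This model includes every covariate shift that preserves the law of $X_{-T}$.

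### 1.3 Our contributions

Our question is: *how much efficiency can be gained dependably when a few unidentified columns of the unlabeled data may be wrong?*

In coding theory, $t$ errors cost as much as $2t$ erasures. Here the exchange rate is quadratic. Put
$$\kappa=t^2\log(e+d/t^2).$$
Theorem 1 converts any family of control variates into a dependable estimator that withstands every $t$-corruption, at the price of $M\gg\kappa$ erasures. Theorem 2 shows that, for independent groups and every regression function, any regular procedure pays for $Ct^2$ erasures, for every constant $C$. It pays this price even when the data happen to be clean. Theorem 3 attains that bound exactly when the total influence is bounded. Theorem 4 shows that the logarithm in $\kappa$ is necessary in general.

### 1.4 Relevant literature

Efficiency gains under a common covariate law are studied by Chakrabortty and Cai (2018), Zhang et al. (2019), Xu et al. (2025) and Ying et al. (2026). Risebrow and Berrett (2026) treat semi-supervised regression with missing covariates. For auxiliary data of unknown bias, Chen et al. (2021) prove that confidence intervals cannot in general adapt to the bias being small, and pretest estimators are nonregular (Gao and Yang, 2023). In our model the bias is unbounded in size but confined to few columns, and this makes regular gains possible.

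The closest mathematical results concern linear functionals of a $t$-sparse mean vector observed with independent noise. Collier et al. (2017) obtain the rate $t^2\log(1+d/t^2)$ for the sum. Xie and Huang (2025) treat general loadings, and their rate is at least of the order of the sum of the $t^2$ largest squared loadings. This is the additive prototype of our lower bound. Our nonuniform prior follows their idea and that of Chhor et al. (2024). Their estimators threshold one statistic per coordinate, which is unavailable when covariates interact or are dependent. Our estimator handles both, and Theorems 2 and 3 give an exact asymptotic variance.

Several other ideas are borrowed. Stability under deleting rows underlies resilience (Steinhardt et al., 2018). Optimizing over deletions to force a Lipschitz property is used in differential privacy (Kasiviswanathan et al., 2013; Linder et al., 2025). Influences measure vulnerability to corrupted coordinates in Ben-Or and Linial (1985). We also use an energy increment argument (Frieze and Kannan, 1999) and random binning of coordinates (Fischer et al., 2004). To our knowledge, the symmetrized deletion game and the comparison between errors and erasures for general control variates are new.

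### 1.5 Structure of the paper and notation

**Structure.** Section 2 gives the benchmarks and Section 3 the estimator. Section 4 establishes optimality, and Section 5 discusses extensions and limitations. Proofs are in the Supplement.

**Notation.** For functions, $\|\cdot\|_q$ is the $L_q(P)$ norm, $\|\cdot\|=\|\cdot\|_2$, and $\langle\cdot,\cdot\rangle$ is the inner product. For vectors, $|\cdot|_q$ is the $\ell_q$ norm. We write $[x]_K=\max\{-K,\min(x,K)\}$, $\Sigma=E(XX^{\rm T})$, $u=\Sigma^{-1}v$, $\eta(x)=f(x)-x^{\rm T}\theta^*$ and $\rho=n/(n+N)$. The model and $N,p,d,t$ may depend on $n$, with $p\ge3$. The letters $c,C$ denote positive constants.

## 2 Preliminaries

### 2.1 Inference with labeled data only

The following conditions hold throughout.

**Assumption 1.**

- (A1) $|X|_\infty\le C$, $\Lambda_{\min}(\Sigma)\ge c$, $v^{\rm T}\Sigma^{-1}v=1$, and $\|a^{\rm T}X\|_8\le C\|a^{\rm T}X\|$ for all $a$.
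- (A2) $\|Y-X^{\rm T}\theta^*\|_8\le C$ and $\sigma\ge c$.
- (A3) $\theta^*$ and $u$ have at most $s$ nonzero entries, with $s\log p=o(\sqrt n)$.
- (A4) $N\ge cn$.

Set aside three pilot samples $D_1,D_2,D_3$ of $n_0$ labeled rows each, and call the remaining labeled rows $D$. Their empirical measures are $\mathbb P_1,\mathbb P_2,\mathbb P_3,\mathbb P_D$. By (A3), if $n_0/n\to0$ slowly enough, we can choose $\lambda_0$ with
$$\log p/n_0=o(\lambda_0^2),\qquad s\lambda_0^2=o(n^{-1/2}).\tag{1}$$
Let $\hat\Sigma=\mathbb P_1XX^{\rm T}$. Let $\hat\theta$ and $\hat u$ minimize $a^{\rm T}\hat\Sigma a-2a^{\rm T}b+4\lambda_0|a|_1$ over $a$, with $b=\mathbb P_1XY$ and $b=v$, respectively. The debiased lasso and its influence function are
$$\hat\tau_0=v^{\rm T}\hat\theta+\mathbb P_D\hat\varphi,\qquad \hat\varphi=\hat u^{\rm T}X(Y-X^{\rm T}\hat\theta),\qquad \varphi=u^{\rm T}X(Y-X^{\rm T}\theta^*).$$

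Call a sequence of laws $P'$ **nearby** if $1/2\le dP'/dP\le2$ and $\|dP'/dP-1\|^2=o(n^{-1/2})$.

**Lemma 1.** *If the data come from a nearby $P'$, then*

1. $\|\hat\varphi-\varphi\|=o_p(1)$;
2. $\hat\tau_0-\tau(P')=(\mathbb P_D-P')\varphi+o_p(n^{-1/2})$;
3. $\tau(P')-\tau(P)=P'\varphi+o(n^{-1/2})$.

Thus the supervised estimator is valid under all nearby laws, whatever happens to the unlabeled data. We require the same of its competitors.

**Definition 1.** A pair $(\tilde\tau,\tilde V)$ is **$t$-regular** if
$$\sqrt n\{\tilde\tau-\tau(P')\}/\tilde V^{1/2}\stackrel d\to\mathcal N(0,1)$$
whenever the clean data come from a nearby $P'$ and undergo any sequence of $t$-corruptions.

### 2.2 The straightforward estimator and the erasure benchmark

Let $\mathbb P_U$ be the empirical measure of the *clean* unlabeled sample. A control variate $h(x)$ gives
$$\hat\tau(h)=\hat\tau_0+(1-\rho)(\mathbb P_U-\mathbb P_D)h.\tag{2}$$
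For centered $h$, its asymptotic variance is
$$V(h)=\rho\|\varphi\|^2+(1-\rho)\|\varphi-h\|^2 .$$
The supervised variance is $V(0)$. The estimator of Ying et al. (2026) with $\psi=1$ has the expansion (2), with $h=u^{\rm T}\mathbb B^{\rm T}\{x\,m(x)-\mu\}$ in their notation.

If the groups in $J$ are erased from the unlabeled data, the best available control variate is $\varphi_J=E(\varphi\mid X_{-J})$. In particular $\varphi_\emptyset=u^{\rm T}X\eta(X)$. Define
$$V^{\rm er}(k)=\max_{|J|\le k}V(\varphi_J)=V(0)-(1-\rho)\min_{|J|\le k}\|\varphi_J\|^2 .$$
Then $V^{\rm er}(0)$ is the usual semi-supervised efficiency bound.

## 3 Proposed Estimator towards Dependable Inference under Corruption

### 3.1 Motivation

Suppose that $F(J)$ is a statistic computed without the groups in $J$. One player deletes groups to make it small, and a second then deletes more groups to make it large. Each pays $\lambda>0$ per deletion. Define
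$${\rm val}(F)=\min_{S\subseteq[d]}\max_{J\supseteq S}\{F(J)+\lambda|S|-\lambda|J\setminus S|\},\qquad \Psi(F)=\frac{{\rm val}(F)-{\rm val}(-F)}2 .$$
For an additive statistic $F(J)=\sum_{j\notin J}Z_j$, this gives the clipped sum $\sum_j[Z_j]_\lambda$.

Either player can remove all the corrupted groups at cost $\lambda t$, so the corruption barely moves the value. Symmetrization removes the bias caused by the optimization.

**Proposition 1.**

(a) *For every $F$ and $T$, $|\Psi(F)-\Psi(F(\cdot\cup T))|\le2\lambda|T|$.*

(b) *Let $F(J)=\mathbf a_J^{\rm T}\gamma$, where $\gamma$ is a standard Gaussian vector. Suppose that $\mathbf a$ and all the $\mathbf a_J$ have Euclidean norm at most $\varsigma$. If $m\ge1$ and $\lambda=15\varsigma\{\log(e+d/m)/m\}^{1/2}$, then*
$$E\{\Psi(F)-\mathbf a^{\rm T}\gamma\}^2\le\max_{|J|\le m}|\mathbf a_J-\mathbf a|_2^2+8\varsigma^2e^{-m/2}.$$

The first term in (b) is the largest variance of a single difference. It carries no factor for the number of sets $J$.

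### 3.2 Algorithm and variance estimation

For each $|J|\le M$, let $\hat g_J$ be *any* function of $x_{-J}$ fitted on $D_1\cup D_2$. One choice is a regression of $\hat\varphi$ on $X_{-J}$.

**Algorithm 1.**

1. For each $J\subseteq[d]$, let $\mathcal C_J$ be the convex hull of $0$ and $\{[\hat g_{J'}]_K:J'\supseteq J,\ |J'|\le M\}$. Let $\hat h_J$ minimize $\mathbb P_3(\hat\varphi-h)^2$ over $\mathcal C_J$, with minimum $\hat R(J)$.
2. Let $J_0$ maximize $\hat R(J)-\nu|J|$, where $\nu=(1+\mathbb P_3\hat\varphi^2)/M$. Put $h_J=\hat h_{J_0\cup J}$.
3. Let $n_1=\min(|D|,N)$. Draw $n_1$ rows $i_l$ from $D$ and $n_1$ unlabeled rows $i'_l$, uniformly without replacement. Draw independent weights $w_l$ distributed as $|\mathcal N(0,1)|$. Set
$$\Delta(J)=n_1^{-1/2}\sum_{l=1}^{n_1}w_l\{h_J(\tilde X_{i'_l})-h_J(X_{i_l})\}.$$
4. With $E^*$ the expectation over the draws in Step 3, return
$$\hat\tau=\hat\tau_0+(1-\rho)\sqrt{\frac{\pi}{2n_1}}\,E^*\Psi(\Delta),\qquad \hat V=\rho\,{\rm Var}_D(\hat\varphi)+(1-\rho)\,{\rm Var}_D(\hat\varphi-h_\emptyset),$$
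where ${\rm Var}_D$ is the sample variance on $D$.

Step 2 discards the groups on which the fit relies too heavily. The weights in Step 3 make the clean statistics conditionally Gaussian, with no approximation.

### 3.3 Theory

**Theorem 1.** *Suppose that $M/\kappa\to\infty$ and $L:=M\log(e+d/M)=o(n)$. Choose $n_0$ in (1) with $L=o(n_0)$, and choose $K\to\infty$ with $K^2\{(\kappa/M)^{1/2}+(L/n_0)^{1/2}\}\to0$. Let*
$$m=\lceil\sqrt{M\kappa}\,\rceil,\qquad\lambda=30K\{\log(e+d/m)/m\}^{1/2}.$$

(a) *Under every nearby law and every $t$-corruption, $\hat\tau=\hat\tau(h_\emptyset)+o_p(n^{-1/2})$. The pair $(\hat\tau,\hat V)$ is $t$-regular.*

(b) *Under $P$ and every $t$-corruption,*
$$\hat V\le\min\Big\{V(0),\ \max_{|J|\le M}V(\hat g_J)\Big\}+o_p(1).$$

**Remark 1.** Part (a) says that $\hat\tau$ reproduces, to first order, an estimator computed from the unobserved clean data. Part (b) gives dependability for arbitrary fits. If the $\hat g_J$ are uniformly consistent for $\varphi_J$, it gives $\hat V\le V^{\rm er}(M)+o_p(1)$. An admissible $M$ exists whenever $t\log(ed)=o(\sqrt n)$.

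## 4 The Efficiency Bound

### 4.1 Independent groups

We say that the groups are **independent** if, under $P$, the vectors $X_{G_1},\dots,X_{G_d}$ and the vector of trusted columns are mutually independent. Ying et al. (2026) use blockwise independent designs to justify the sparsity of their matrix $\mathbb B$. Define
$$V^*=\lim_{C\to\infty}\limsup_{n\to\infty}V^{\rm er}(Ct^2).$$

**Theorem 2.** *Suppose that the groups are independent and $t\log n=o(\sqrt n)$.*

(a) *If $(\tilde\tau,\tilde V)$ is $t$-regular and $\tilde V\le V_1+o_p(1)$ for a constant $V_1$ under $P$ with clean data, then $V_1\ge V^*$.*

(b) *Let $k=o(t^2)$ and $V^{\rm er}(k)\to V$. Let $\hat U$ be any upper confidence bound of asymptotic level $1-\alpha$ under all nearby laws and $t$-corruptions. Then, under $P$ with clean data, for every $x>0$,*
$$\liminf\Pr(\hat U\ge\tau+x/\sqrt n)\ge\Phi\{\Phi^{-1}(1-\alpha)-x/\sqrt V\},$$
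*where $\Phi$ is the standard normal distribution function.*

The right side in (b) is the performance of a Wald bound with variance $V$. Giving up asymptotic normality therefore does not avoid the quadratic cost.

The **influence** of group $j$ is $I_j=\|\varphi_\emptyset-\varphi_{\{j\}}\|^2$, and the total influence is $I=\sum_jI_j$. Suppose that $f$ is a sum of any number of terms, each involving at most $q$ groups. The Hoeffding decomposition of $\varphi_\emptyset$ then has order at most $q+1$, so $I\le(q+1)\|\varphi\|^2$.

**Theorem 3.** *Suppose that the groups are independent, $I=O(1)$, and some $\hat f$ fitted on $o(n)$ labeled rows satisfies $\|\hat f-f\|=o_p(1)$ under $P$. For any integers $\omega\to\infty$ with $\omega t^2=o(n)$, there is a $t$-regular pair with*
$$\hat V\le V^{\rm er}(\omega t^2)+o_p(1)$$
*under $P$ and every $t$-corruption. If $\omega$ grows slowly enough, then $\hat V\le V^*+o_p(1)$.*

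Under the conditions of both theorems, $V^*$ is the exact efficiency bound.

**Example 1.** Let the columns be independent and uniform on $[-\sqrt3,\sqrt3]$, with singleton groups and $X_2,\dots,X_p$ suspect. Take $\tau=\theta_1^*$, a fixed $\rho$, and
$$\eta=(1+X_1)Z,\qquad Z=(4r/5)^{-1/2}\sum_{j=2}^{r+1}(X_j^2-1).$$
Then $\varphi_\emptyset=(X_1+X_1^2)Z$. Erasing $X_1$ leaves $Z$, and erasing $l$ of the $r$ summands multiplies the squared norm by $1-l/r$. The optimal gain is as follows.

| Regime | $\{V(0)-V^*\}/(1-\rho)$ |
|---|---|
| $t=o(\sqrt r)$, $X_1$ trusted | $14/5$, the full gain |
| $t=o(\sqrt r)$, no column trusted | $1$ |
| $t\gtrsim\sqrt r$ | $0$ |

**Remark 2.** Sparse nonlinearity is easy to learn but is the most fragile. For independent groups, if $\varphi_\emptyset$ involves only $O(t^2)$ groups, then only the trusted columns can help. This holds for every $f$ once $t\gtrsim\sqrt d$. Nonlinearity spread over many columns can retain its full value.

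### 4.2 Sharpness of the logarithm

**Theorem 4.** *Fix $C\ge2$. Suppose that $d/t^2\to\infty$ and $t\log(e+d/t^2)=o(\sqrt n)$. There is a law $P$ with independent groups, satisfying Assumption 1, for which*
$$V(0)=2,\qquad V^{\rm er}(0)=2-(1-\rho),\qquad V^{\rm er}(C\kappa)\le2-(1-\rho)(1-1/C),$$
*and yet every $t$-regular pair with $\tilde V\le V_1+o_p(1)$ under $P$ with clean data has $V_1\ge2$.*

Here $C\kappa$ erasures cost at most a fraction $1/C$ of the gain, while $t$ errors cost all of it. Hence the condition $M/\kappa\to\infty$ in Theorem 1 cannot be weakened to $M\ge C\kappa$ for any constant $C$.

## 5 Discussion

The proofs of Theorems 1 and 2 use the regression problem only through Lemma 1 and the bounds $\|\varphi\|_4\le C$ and $\|\varphi-\varphi_\emptyset\|\ge c$. They therefore extend to any M-estimator with these properties.

The results have three limitations. First, Algorithm 1 optimizes over subsets and takes exponential time in general, although the game in Theorem 3 has only $\omega t^2$ groups regardless of $p$. Second, the corrupted values may depend on the data, but the set $T$ may not. Third, as in the classical semi-supervised bound, nearby laws need not preserve exact sparsity or independence. Our lower bounds apply to procedures that are valid on the whole neighborhood where Lemma 1 validates the debiased lasso. They do not cover procedures whose validity relies on such restrictions holding exactly.

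## SUPPLEMENT

### S.1 Preliminary facts

We use Lemma 14.24 of Bühlmann and van de Geer (2011) as (F1), three inequalities from Boucheron et al. (2013) as (F2)–(F4), and Burkholder (1984) as (F5).

- **(F1)** If $\mathbb P$ is the empirical measure of $k$ i.i.d. draws from $Q$ and $q\ge2$, then $E\max_{j\le q}|(\mathbb P-Q)g_j|\le\{8\log(2q)\,Q(\max_jg_j^2)/k\}^{1/2}$.
- **(F2)** For Lipschitz $G$ and standard Gaussian $\gamma$, ${\rm Var}\,G(\gamma)\le E|\nabla G(\gamma)|_2^2$.
- **(F3)** (Efron–Stein.) For independent groups, $\|\varphi_\emptyset-\varphi_J\|^2\le\sum_{j\in J}I_j$.
- **(F4)** If a function of $k$ independent variables changes by at most $b$ when one variable changes, it exceeds its mean by $x$ with probability at most $e^{-2x^2/(kb^2)}$.
- **(F5)** For martingale differences $\xi_j$, constants $|c_j|\le1$ and $q\ge2$, $\|\sum c_j\xi_j\|_q\le(q-1)\|\sum\xi_j\|_q$.

Assumption 1 gives $\|\varphi\|_4\le C$, and hence $\|\varphi-[\varphi]_K\|\le C/K$. It also gives $\|\varphi-\varphi_\emptyset\|=\sigma$.

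### S.2 Proof of Lemma 1

Write $\chi=\|dP'/dP-1\|$, $|a|_\Sigma=\|a^{\rm T}X\|$ and $r=Y-X^{\rm T}\theta^*$. Let $\Sigma',\theta',u'$ be the analogues of $\Sigma,\theta^*,u$ under $P'$. The Cauchy–Schwarz inequality and the moment conditions give
$$|a^{\rm T}(\Sigma'-\Sigma)b|\le C\chi|a|_\Sigma|b|_\Sigma,\qquad|a^{\rm T}P'(Xr)|\le C\chi|a|_\Sigma .$$
Since $\Sigma'(\theta'-\theta^*)=P'(Xr)$ and $\Sigma'(u'-u)=(\Sigma-\Sigma')u$, we get $|\theta'-\theta^*|_\Sigma+|u'-u|_\Sigma\le C\chi$. Thus $\tau(P')-\tau(P)=u'^{\rm T}P'(Xr)=P'\varphi+O(\chi^2)$, which is part 3.

Let $(\delta,\zeta)$ be either $(\hat\theta-\theta^*,\mathbb P_1Xr)$ or $(\hat u-u,v-\hat\Sigma u)$. By (F1) and (1), with probability tending to one, all entries of $\zeta-E\zeta$ and $\hat\Sigma-\Sigma'$ are at most $\lambda_0$ in absolute value. Comparing the lasso objective at the minimizer and at the sparse vector then gives
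$$\delta^{\rm T}\hat\Sigma\delta+2\lambda_0|\delta|_1\le e_n|\delta|_\Sigma,\qquad e_n=C(\chi+\lambda_0\sqrt s)=o(n^{-1/4}).$$
Because $\lambda_0\ge n^{-1/2}$ eventually,
$$|\delta^{\rm T}(\hat\Sigma-\Sigma')\delta|\le\lambda_0|\delta|_1^2\le e_n^2|\delta|_\Sigma^2/\lambda_0=o(|\delta|^2_\Sigma).$$
Hence $|\delta|_\Sigma=O(e_n)$, and part 1 follows from Hölder's inequality. Part 2 follows from part 1, Chebyshev's inequality given $D_1$, and the identity
$$\hat\tau_0-\tau(P')=(\mathbb P_D-P')\hat\varphi-(\hat u-u')^{\rm T}\Sigma'(\hat\theta-\theta').\qquad\square$$

### S.3 Proof of Proposition 1

The payoff of the game is $F(J)+2\lambda|S|-\lambda|J|$.

(a) Put $F^T=F(\cdot\cup T)$. If $S$ is optimal for $F^T$, playing $S\cup T$ in the game for $F$ shows that ${\rm val}(F)\le{\rm val}(F^T)+2\lambda|T|$. For any $S$, if $J$ is a best response for $F^T$, responding with $J\cup T$ shows that ${\rm val}(F)\ge{\rm val}(F^T)-\lambda|T|$. Apply both bounds to $F$ and $-F$.

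(b) We first bound the number of groups deleted under optimal play. Let
$$R=\max_J\{|F(J)|-\lambda|J|/4\}\ge0,$$
and let $(S,J)$ be an optimal move and a best response. The move $\emptyset$ gives ${\rm val}(F)\le R$. The response $S$ gives ${\rm val}(F)\ge-R+3\lambda|S|/4$. Thus $\lambda|S|\le8R/3$, and
$$-R\le{\rm val}(F)\le R+16R/3-3\lambda|J|/4 .$$
Therefore $|J|\le10R/\lambda$. The same bound holds in the game for $-F$.

Let $\ell=\log(e+d/m)$. Using $(k/4+m/10)^2\ge km/20+m^2/100$ and $de^{-5\ell}\le me^{-4}$, a union bound gives
$$\Pr(R>\lambda m/10)\le2\sum_{k=0}^d\binom dke^{-5\ell k-\ell m}\le2\exp(-m+de^{-5\ell})\le2e^{-m/2}.$$

The function $G(\gamma)=\Psi(F)-\mathbf a^{\rm T}\gamma$ is continuous, piecewise affine and odd, so $EG=0$. Off the null set where two distinct affine payoffs tie, optimal play remains optimal in a neighborhood. There
$$\nabla G=(\mathbf a_{J_+}+\mathbf a_{J_-})/2-\mathbf a,$$
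where $J_\pm$ are the final sets under optimal play for $\pm F$. If $R\le\lambda m/10$, both sets have size at most $m$. Otherwise $|\nabla G|_2^2\le4\varsigma^2$. Now apply (F2). $\square$

### S.4 Proof of Theorem 1

In this proof, norms and variances are taken under the nearby law $P'$. There are at most $e^{2L}$ sets with $|J|\le M$. Hence there are at most $e^{2L}+1$ distinct functions $h_J$, and each is a function of $x_{-J}$ bounded by $K$.

*Step 1: the fitted control variates.* Apply (F1) to pairwise products among $\varphi$ and the $[\hat g_J]_K$, conditionally on $D_1\cup D_2$. By bilinearity,
$$\sup_{h,h'\in\mathcal C_\emptyset}\big\{|(\mathbb P_3-P')(h-h')^2|+|(\mathbb P_3-P')(\varphi-h)^2|\big\}=O_p(K^2\sqrt{L/n_0})=o_p(1).\tag{S.1}$$
Lemma 1 gives $\mathbb P_3(\hat\varphi-\varphi)^2=o_p(1)$, so $\nu=O_p(1/M)$. Since $0\le\hat R\le\mathbb P_3\hat\varphi^2$, we have $|J_0|\le M$.

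The convex sets satisfy $\mathcal C_{J_0\cup J}\subseteq\mathcal C_{J_0}$. The projection inequality and the definition of $J_0$ therefore give
$$\mathbb P_3(h_J-h_\emptyset)^2\le\hat R(J_0\cup J)-\hat R(J_0)\le\nu|J|.$$
As $t\le m=o(M)$, (S.1) implies
$$\max_{|J|\le m+t}\|h_J-h_\emptyset\|=o_p(1).\tag{S.2}$$
Both $0$ and $[\hat g_{J_0}]_K$ lie in $\mathcal C_{J_0}$, and $\|\varphi-[g]_K\|\le\|\varphi-g\|+C/K$ for every $g$. Hence
$$\|\varphi-h_\emptyset\|\le\min\{\|\varphi\|,\|\varphi-\hat g_{J_0}\|\}+o_p(1).\tag{S.3}$$

*Step 2: removing the corruption.* The set function $\Delta^T=\Delta(\cdot\cup T)$ depends only on the clean data and the draws. By Proposition 1(a) and $m\ge t^2$,
$$|\Psi(\Delta)-\Psi(\Delta^T)|\le2\lambda t\le60K(\kappa/M)^{1/4}\to0,$$
whatever the corrupted values are.

*Step 3: the clean game.* Condition on the pilots and on the indices drawn. Define vectors with coordinates
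$$\mathbf a_{J,l}=\frac{h_{J\cup T}(X_{i'_l})-h_{J\cup T}(X_{i_l})}{\sqrt{n_1}},\qquad\mathbf a_l=\frac{h_\emptyset(X_{i'_l})-h_\emptyset(X_{i_l})}{\sqrt{n_1}}.$$
Their norms are at most $2K$, and $\Delta^T(J)=\mathbf a_J^{\rm T}w$.

Swapping the two members of pair $l$ preserves the joint law of the covariates and changes the sign of coordinate $l$ in all these vectors. So the joint law of $(\mathbf a_J^{\rm T}w)_J$ and $\mathbf a^{\rm T}w$ is unchanged when $w$ is replaced by an independent standard Gaussian vector. Apply Proposition 1(b) given the covariates, and then (F1). This gives
$$E\{\Psi(\Delta^T)-\mathbf a^{\rm T}w\}^2\le2\max_{|J|\le m+t}\|h_J-h_\emptyset\|^2+CK^2\sqrt{L/n_1}+32K^2e^{-m/2}.$$
The right side does not depend on the indices. It is $o_p(1)$ by (S.2), (A4) and the choice of $K$. Moreover,
$$E^*\mathbf a^{\rm T}w=\sqrt{2n_1/\pi}\,(\mathbb P_U-\mathbb P_D)h_\emptyset .$$
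Jensen's inequality and Step 2 now give $\hat\tau=\hat\tau(h_\emptyset)+o_p(n^{-1/2})$.

*Step 4: normality and variance.* By Lemma 1,
$$\hat\tau-\tau(P')=(\mathbb P_D-P')\{\varphi-(1-\rho)h_\emptyset\}+(1-\rho)(\mathbb P_U-P')h_\emptyset+o_p(n^{-1/2}).$$
Given the pilots, the leading term has variance $\{1+o(1)\}V'/n$, where
$$V'=\rho\,{\rm Var}(\varphi)+(1-\rho){\rm Var}(\varphi-h_\emptyset)\ge\sigma^2/2 .$$
The fourth moments of the summands are $O(K^4)=o(n)$. Lyapunov's theorem gives asymptotic normality. Chebyshev's inequality and Lemma 1 give $\hat V/V'\to1$ in probability. This proves (a). When $P'=P$, we have $V'\le V(h_\emptyset)$, so (S.3) proves (b). $\square$

### S.5 A mixture lemma

**Lemma S.1.** *Let $T$ be a random set with $|T|\le t$, and let $T'$ be an independent copy. Let $a_T(x,y)$ and $b(x)$ be centered functions, and put $\delta_T=\langle a_T,\varphi\rangle$. Suppose that:*

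- (M1) $E(a_T\mid X_{-T})=b$ *for every value of $T$;*
- (M2) $\max_T(\|a_T\|_\infty+\|a_T\|^2)=o(\sqrt n)$;
- (M3) $E\delta_T\to V$, $E\delta_T^2=O(1)$ *and* $\Pr(\delta_T\ge c)\to1$;
- (M4) *as $z\downarrow0$,*
$$\mathcal E(z):=\limsup_nE\exp\{z^2(\langle a_T,a_{T'}\rangle+N\|b\|^2/n)\}\le1+z^2V+o(z^2).$$

*Then every $t$-regular pair with $\tilde V\le V_1+o_p(1)$ under $P$ with clean data has $V_1\ge V$.*

*Proof.* Fix a small $z>0$, and define
$$dP_T=(1+za_T/\sqrt n)\,dP,\qquad dQ=(1+zb/\sqrt n)\,dP_X .$$
By (M2), every sequence $P_T$ is nearby. By (M1), $X_{-T}$ has the same law under $P_T$ and $Q$. Redrawing the groups in $T$ from $Q(\cdot\mid X_{-T})$ is thus a $t$-corruption that turns clean data from $P_T$ into data with law $P_T^n\otimes Q^N$.

Let $E_1$ refer to the mixture of these laws over $T$, and let $E_0$ refer to $P$ with clean data. Their likelihood ratio $\Lambda$ satisfies
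$$E_0\Lambda^2=E(1+z^2\langle a_T,a_{T'}\rangle/n)^n(1+z^2\|b\|^2/n)^N\le\mathcal E(z)+o(1).\tag{S.4}$$
In particular, for any $V_2>V_1$, we have $\tilde V\le V_2$ with probability tending to one under the mixture.

Put $Z=\sqrt n(\tilde\tau-\tau)/\tilde V^{1/2}$, and let $Z'$ be the same statistic centered at $\tau(P_T)$. Regularity holds along every sequence of sets, hence uniformly in $T$. So $Z'\stackrel d\to\mathcal N(0,1)$ under the mixture. By part 3 of Lemma 1 and (M3), with mixture probability tending to one,
$$Z\ge Z'+z\delta_T/\sqrt{V_2}-o(1).$$
For real $x,y$, we have $|[x+y]_B-[x]_B-y|\le|y|\,1\{|x|+|y|>B\}$. Together with (M3), this gives
$$\liminf_{B\to\infty}\liminf_nE_1[Z]_B\ge zV/\sqrt{V_2}.$$
On the other hand, $Z\stackrel d\to\mathcal N(0,1)$ under $E_0$. By the Cauchy–Schwarz inequality,
$$E_1[Z]_B=E_0[Z]_B+E_0\{(\Lambda-1)[Z]_B\}\le\{\mathcal E(z)-1\}^{1/2}+o(1).$$
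Dividing by $z$ and letting $z\downarrow0$ yields $V_2\ge V$. $\square$

### S.6 Proof of Theorem 2

(a) Fix $C$. Pass to a subsequence and choose sets $|J|\le Ct^2$ such that $V(\varphi_J)\to V=\limsup V^{\rm er}(Ct^2)$. Choose $K\to\infty$ with $Kt\log n=o(\sqrt n)$. Let $\bar\varphi=[\varphi]_K-P[\varphi]_K$ and $\bar\varphi_S=E(\bar\varphi\mid X_{-S})$, so that $\|\bar\varphi-\varphi\|\to0$.

*Step 1: the prior.* Starting from $X_{-J}$, reveal the groups of $J$ one at a time. This decomposes
$$\xi:=\bar\varphi_\emptyset-\bar\varphi_J=\sum_{j\in J}\xi_j$$
into orthogonal martingale differences. Independence gives $E(\xi_j\mid X_{-\{j\}})=0$.

Discard the indices with $\xi_j=0$, and sort the rest by decreasing norm. Call the first $\lfloor t/2\rfloor$ indices *heavy*. Deal the others cyclically into $\lceil t/2\rceil$ strata. In any stratum $\mathcal S$, the first norm is at most $(2/t)\sum_{j\in J}\|\xi_j\|$, and so is the sum of the remaining norms. Thus
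$$\sum_{j\in\mathcal S}\|\xi_j\|\le\beta_n/2,\qquad\beta_n:=8\sqrt{|J|}\,\|\xi\|/t=O(1),\qquad|\mathcal S|\le2Ct+1 .$$

Let $T$ contain all heavy indices, for which we set $\pi_j=1$. Independently from each nonempty stratum, add one index to $T$ with probabilities
$$\pi_j=\frac{\|\xi_j\|}{2\sum_{l\in\mathcal S}\|\xi_l\|}+\frac1{2|\mathcal S|}.$$
Then $|T|\le t$ and $\max_j\pi_j^{-1}=O(t)$. Also $\|\xi_j\|/\pi_j\le\beta_n$ for every nonheavy $j$. Define
$$\xi_T=\sum_{j\in T}\xi_j/\pi_j,\qquad b=\rho\bar\varphi_J,\qquad a_T=(\bar\varphi-\bar\varphi_\emptyset)+\xi_T+b .$$
The three terms of $a_T$ are orthogonal, (M1) holds, and $\|a_T\|^2=O(t)$.

*Step 2: condition (M4).* Since $\rho^2(1+N/n)=\rho$,
$$\langle a_T,a_{T'}\rangle+N\|b\|^2/n=\|\bar\varphi-\bar\varphi_\emptyset\|^2+\rho\|\bar\varphi_J\|^2+\sum_{j\in T\cap T'}\|\xi_j\|^2/\pi_j^2 .$$
In the exponential moment, a heavy index contributes the factor $e^{z^2\|\xi_j\|^2}$. By $e^x-1\le xe^x$, a stratum contributes
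$$1+\sum_{j\in\mathcal S}\pi_j^2\big(e^{z^2\|\xi_j\|^2/\pi_j^2}-1\big)\le\exp\Big(z^2e^{z^2\beta_n^2}\sum_{j\in\mathcal S}\|\xi_j\|^2\Big).$$
Now $V(\varphi_J)=\|\varphi-\varphi_J\|^2+\rho\|\varphi_J\|^2$. With $\beta=\limsup\beta_n$, we obtain
$$\mathcal E(z)\le\exp(z^2Ve^{z^2\beta^2}),\tag{S.5}$$
which implies (M4).

*Step 3: condition (M3).* The average of $a_T$ over $T$ is $a=\bar\varphi-(1-\rho)\bar\varphi_J$, so $E\delta_T\to V$. For any $g$, independence of the strata and Bessel's inequality give
$${\rm Var}\langle a_T,g\rangle\le\sum_{j\ \rm nonheavy}\langle\xi_j,g\rangle^2/\pi_j\le\beta_n^2\|g\|^2.\tag{S.6}$$
Taking $g=\varphi$ gives $E\delta_T^2=O(1)$. Taking $g=\varphi-\bar\varphi$ gives $\delta_T=\langle a_T,\bar\varphi\rangle+o_p(1)$. Since $\langle\xi_j,\bar\varphi\rangle=\|\xi_j\|^2$, we also have
$$\langle a_T,\bar\varphi\rangle\ge\|\bar\varphi-\bar\varphi_\emptyset\|^2=\sigma^2-o(1).$$

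*Step 4: condition (M2).* Let $q=\lceil\log n\rceil$. By (F5), $\max_T\|\xi_T\|_q\le B_n/e^2$ for some $B_n=O(Kt\log n)=o(\sqrt n)$. Replace $\xi_T$ by
$$[\xi_T]_{B_n}-E([\xi_T]_{B_n}\mid X_{-T}).$$
This preserves (M1) and ensures (M2). The squared norm of the change is at most
$$E(\xi_T^21\{|\xi_T|>B_n\})\le B_n^2e^{-2q}=o(1/n).$$
All inner products above therefore change by $o(1)$, uniformly in $T$ and $T'$. Lemma S.1 gives $V_1\ge V$, and $C$ was arbitrary.

(b) Use the same construction with a set $J$ attaining $V^{\rm er}(k)$. Now $\beta=0$. By (S.5) and (S.6), $\mathcal E(z)\le e^{z^2V}$ for every $z$, and $\delta_T\to V$ in probability.

Let $\Lambda_1$ be the likelihood ratio obtained by using $a$ in place of $a_T$. The computation in (S.4) gives $E_0\Lambda_1^2\to e^{z^2V}$. With Jensen's inequality, it also gives $E_0\Lambda\Lambda_1\ge e^{z^2V}-o(1)$. Hence $E_0(\Lambda-\Lambda_1)^2\to0$. The factors of $\Lambda_1$ tend to one uniformly, so a Taylor expansion and the central limit theorem give, under $E_0$,
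$$\log\Lambda_1\stackrel d\to\mathcal N(-z^2V/2,\,z^2V).$$

Take $z>x/V$. By part 3 of Lemma 1 and the coverage of $\hat U$, the event $\{\hat U\ge\tau+x/\sqrt n\}$ has mixture probability at least $1-\alpha-o(1)$. By the Neyman–Pearson lemma, its probability under $E_0$ is at least $\Phi\{\Phi^{-1}(1-\alpha)-z\sqrt V\}-o(1)$. Let $z\downarrow x/V$. $\square$

### S.7 Proof of Theorem 3

Assign the groups independently and uniformly to $d'=\omega t^2$ bins, independently of the data. A $t$-corruption affects at most $t$ bins. We apply Theorem 1 to the bins, conditionally on the assignment, with $M=\lceil\omega^{1/2}t^2\rceil$. Its conditions hold because $\kappa$ becomes $t^2\log(e+\omega)$ and $L=O(d')$. Take $n_0$ large enough that $d'=o(n_0)$ and $\hat f$ can be fitted on $D_1$. The resulting pair is $t$-regular, and it remains to choose the $\hat g_J$ and bound the variance under $P$.

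The function $\tilde g(x)=\hat u^{\rm T}x\{\hat f(x)-x^{\rm T}\hat\theta\}$ satisfies $\|\tilde g-\varphi_\emptyset\|_1=o_p(1)$. Let $\hat g=[\tilde g]_K$. Since $\|\hat g-[\varphi_\emptyset]_K\|^2\le2K\|\tilde g-\varphi_\emptyset\|_1$, we have $\|\hat g-\varphi_\emptyset\|=o_p(1)$ if $K$ grows slowly enough.

For a union $J$ of bins, define
$$\hat g_J(x)=n_0^{-1}\sum_{i\in D_2}\hat g(x_{-J},X_{i,J}),$$
where $X_{i,J}$ collects the groups in $J$. By independence, its mean given $D_1$ is $E(\hat g\mid X_{-J})$. Its expected $L_2(P)$ distance from that mean is at most $K/\sqrt{n_0}$. Changing one row of $D_2$ changes the distance by at most $2K/n_0$. By (F4) and a union bound over $2^{d'}$ sets,
$$\max_J\|\hat g_J-\varphi_J\|\le\|\hat g-\varphi_\emptyset\|+O_p(K\sqrt{d'/n_0})=o_p(1),$$
again for slowly growing $K$.

Let $H$ contain the $\min(d,d')$ most influential groups, so that $I_j\le I/d'$ for $j\notin H$. Let $\ell_b$ be the total influence of the groups outside $H$ in bin $b$. Then
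$$E\sum_b\ell_b^2\le\sum_{j\notin H}I_j^2+I^2/d'\le2I^2/d'.$$
Conditional expectations over independent groups commute. By Jensen's inequality and (F3), uniformly over unions $J$ of at most $M$ bins,
$$\|\varphi_H-\varphi_{H\cup J}\|^2\le\sum_{j\in J\setminus H}I_j\le\Big(M\sum_b\ell_b^2\Big)^{1/2}=O_p(I\omega^{-1/4}).$$
It follows that, uniformly over these $J$,
$$V(\hat g_J)\le V(\varphi_{H\cup J})+o_p(1)\le V(\varphi_H)+o_p(1)\le V^{\rm er}(\omega t^2)+o_p(1).$$
Theorem 1(b) gives the first claim. For each integer $C$, we have $V^{\rm er}(Ct^2)\le V^*+1/C$ for all large $n$. A diagonal choice of $\omega$ gives the second claim. $\square$

### S.8 Proof of Theorem 4

Let $W_1,W_2,X_1,\dots,X_d,\epsilon$ be independent random signs. Let $U_1,\dots,U_d$ be uniform on $[-\sqrt3,\sqrt3]$, independent of each other and of the signs. The covariates are $(W,U,X_1,\dots,X_d)$, and only the $X_j$ are suspect.

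Put $q=1/(C^2\kappa)$. Let $A$ be the set of $j$ for which $U_j$ lies below its $q$-quantile, and define
$$f=W_1W_2\prod_{j\in A}X_j .$$
The target is the coefficient of $W_1$. Here $\Sigma$ is the identity, $\theta^*=0$ and $\log p=o(\sqrt n)$, so Assumption 1 holds. We have
$$\varphi=W_1\epsilon+\varphi_\emptyset,\qquad\varphi_\emptyset=W_2\prod_{j\in A}X_j,\qquad\varphi_J=\varphi_\emptyset1\{A\cap J=\emptyset\}.$$
Thus $\|\varphi_J\|^2=(1-q)^{|J|}\ge1-q|J|$, which gives the stated variances.

Let $T$ contain one uniformly chosen index from each of $t$ disjoint sets of size $\lfloor d/t\rfloor$, independently. Put $w=1-(1-q)^t\ge tq/2$, and take
$$b=0,\qquad a_T=W_1\epsilon+\varphi_\emptyset1\{A\cap T\ne\emptyset\}/w .$$
Condition (M1) holds, and (M3) holds with $\delta_T=V=2$. Condition (M2) holds because $1/w\le2C^2t\log(e+d/t^2)=o(\sqrt n)$.

With $k=|T\cap T'|$,
$$\langle a_T,a_{T'}\rangle=2+\frac{(1-q)^{2t-k}-(1-q)^{2t}}{w^2}\le2+\frac{kq}{w^2}\le2+4C^2k\log(e+d/t^2).$$
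The variable $k$ is binomial with mean at most $2t^2/d$. Therefore
$$E\exp(z^2\langle a_T,a_{T'}\rangle)\le\exp\Big\{2z^2+\frac{2t^2}{d}(e+d/t^2)^{4C^2z^2}\Big\}\to e^{2z^2}$$
whenever $4C^2z^2<1$. This gives (M4), and Lemma S.1 completes the proof. $\square$
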